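# Asymptotic Normality of the Multi-Study $R$-Learner: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Inference on heterogeneous treatment effects (HTEs) from several studies requires a limit law for the pooled estimator. Shyr, Ren, Patil and Parmigiani (2023) state that their multi-study $R$-learner is asymptotically normal around the HTE. We show that this statement is false under its ten assumptions, so it cannot be proved at full strength. We prove a corrected theorem with the same variance, allowing estimated nuisance functions and a growing basis. Under the regularity conditions given below, the original conclusion follows when the studies share a propensity score. With known nuisance functions, it holds exactly when the study label does not confound the treatment contrast. The proof rests on one mean-square inequality and a Taylor expansion.

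**Key words:** Confounding; Cross-fitting; Multiple studies; $R$-learner; Series estimation.

## 1. Introduction

A single study is often too small to show how a treatment effect varies with patient characteristics. Pooling helps, but studies may differ in their outcomes and in how treatment is assigned. For this setting, Shyr et al. (2023), hereafter SRPP, extended the $R$-learner of Nie and Wager (2021), which builds on Robinson (1988). Their main result, Theorem 1, asserts pointwise asymptotic normality. Their argument compares the plug-in and oracle losses through seven error terms. It then invokes the linearization and normality theorems of Belloni et al. (2015), which rely on non-commutative Khinchin inequalities. We refer throughout to the arXiv version of SRPP with Assumptions 1–10.

The closest result we know is that of Semenova and Chernozhukov (2021), who prove pointwise normality for series regression of a cross-fitted orthogonal signal. Here the regressors are also estimated, and the score need not be orthogonal. Su et al. (2024) remark that the multi-study $R$-learner is not robust to misspecified nuisance models. The failures shown below occur even when the nuisance functions are known or estimated at the assumed rate.

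Our tools are classical. The outline is the extremum-estimator argument in Newey and McFadden (1994). We control a Gram matrix by second moments as in Newey (1997), condition on training folds as in Chernozhukov et al. (2018), and check Lindeberg's condition as in Belloni et al. (2015).

We establish three things. 1) The estimation error is an i.i.d. average plus two explicit biases, up to a negligible remainder. The simplification comes from expanding the score in the one direction that determines the estimate, where it is a product of two scalars. No matrix concentration inequality or series limit theorem is needed. 2) The conclusion of SRPP follows when both biases vanish, without homoscedasticity. 3) Three examples satisfy all ten of their assumptions and violate their conclusion.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 records what remains uncovered. Proofs are in the Appendix.

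## 2. Methods

### 2.1 Problem Setup

We observe $n$ independent copies of $(Y,X,A,S)$, consisting of an outcome, covariates, a binary treatment, and a study label in $\{1,\dots,K\}$. Their law does not depend on $n$. With potential outcomes $Y(a)$, put
$$p_k(x)=\mathrm{pr}(S=k\mid X=x),\qquad e_k(x)=\mathrm{pr}(A=1\mid X=x,S=k),$$
$$m(x)=E[Y\mid X=x],\qquad \mu_k^{(a)}(x)=E[Y(a)\mid X=x,S=k].$$
The pooled propensity score is $e=\sum_kp_ke_k$. We often omit the argument $X$.

**Definition 1.** The HTE is $\tau=\sum_kp_k\tau_k$, where $\tau_k=\mu_k^{(1)}-\mu_k^{(0)}$.

**Definition 2.** The pooled contrast is $\Delta(x)=E[Y\mid A=1,X=x]-E[Y\mid A=0,X=x]$.

Assumptions 1–10 are those of SRPP, numbered as there.

**Assumption 1 (Consistency).** $Y=Y(A)$.

**Assumption 2 (Mean unconfoundedness within study).** $E[Y(a)\mid A=a,X,S]=E[Y(a)\mid X,S]$.

**Assumption 3 (Positivity).** $0<e_k<1$ for every $k$.

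### 2.2 Multi-study Robinson's Transformation

Let $\epsilon=Y-\sum_kp_k\mu_k^{(A)}$. Since $m=\sum_kp_k(\mu_k^{(0)}+e_k\tau_k)$,
$$Y-m=\sum_k(A-e_k)p_k\tau_k+\epsilon. \tag{1}$$

**Proposition 1.** *Under Assumptions 1–3,*
$$E[\epsilon\mid A=a,X]=\frac{a-e}{e(1-e)}\sum_kp_k(e_k-e)\mu_k^{(a)},$$
*and $\Delta-\tau=E[\epsilon\mid A=1,X]-E[\epsilon\mid A=0,X]$. In particular, $\Delta=\tau$ if $e_1=\dots=e_K$.*

Proposition 1 of SRPP asserts that $E[\epsilon\mid A,X]$ always vanishes. This overlooks that treatment is informative about the study label when the $e_k$ differ.

### 2.3 Multi-study $R$-Learner

The membership probabilities follow a multinomial logit model $p_k(x;\gamma)\propto\exp\{\tilde v_k(x)^\top\gamma_k\}$, with $\gamma_K=0$. Each $\tau_k$ is approximated by $v_k^\top\beta_k$. Stack the bases into $v\in\mathbb R^d$, let $\theta=(\beta,\gamma)\in\Theta$, and define
$$\phi_k(x,\theta)=p_k(x;\gamma)\,v_k(x)^\top\beta_k,\qquad R(\theta)=Y-m-\sum_k(A-e_k)\phi_k(X,\theta).$$
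Put $h=R^2$ and $L=E[h]$.

Partition the sample, independently of the data, into a fixed number of folds. Let $\hat R$ be $R$ with $m,e_k$ replaced by fits $\hat m,\hat e_k$ trained outside the observation's fold. Known nuisance functions are a special case. Writing $P_n$ for the sample mean, set
$$\hat L_n=P_n\hat R^2,\qquad \hat\theta\in\arg\min_\Theta\hat L_n .$$
Fix a point $x$. The estimator is $\hat\tau(x)=g(\hat\theta)$, where $g(\theta)=\sum_k\phi_k(x,\theta)$.

This joint minimizer is the estimator to which the variance formula of SRPP refers. Holding $p_k$ at its true value and deleting $\gamma$ gives their linear least squares estimator with $\hat p_k=p_k$. Our results and counterexamples cover both.

## 3. Theoretical Analysis

Let $\theta_0$ minimize $L$, and write
$$\psi=\nabla h(\theta_0),\quad A_0=E[\nabla^2h(\theta_0)],\quad B_0=E[\psi\psi^\top],\quad \dot g=\nabla g(\theta_0).$$
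SRPP claim that Assumptions 1–10 imply
$$\sqrt n\{\hat\tau(x)-\tau(x)\}\overset d\to N(0,V),\qquad V=\dot g^\top A_0^{-1}B_0A_0^{-1}\dot g. \tag{2}$$
We say that $d$ is *fixed* if the bases and $\Theta$ do not depend on $n$. Otherwise $V$ depends on $n$, and we read (2) as $\sqrt{n/V}\{\hat\tau(x)-\tau(x)\}\overset d\to N(0,1)$.

Unmarked norms are Euclidean or operator norms, and $\lesssim$ hides constants independent of $n$. Put $\xi=\sup_x\|v(x)\|$.

### 3.1 Assumptions

**Assumption 4 (Boundedness).** The $\tau_k$ and $E[(Y-m)^2\mid A,X]$ are bounded.

**Assumption 5 (Estimation accuracy).** For the fits of each fold, including preliminary fits $\hat p_k$, the quantities
$$E(\hat m-m)^2\quad\text{and}\quad E\{(A-\hat e_k)\hat p_k-(A-e_k)p_k\}^2$$
are $O(a_n^2)$, where $a_n=O(n^{-c})$ for some $c>1/4$.

These expectations are over the training data and an independent observation. Without loss of generality, $a_n\ge n^{-1/2}$. Put $b_n=a_n+\sqrt{d/n}$.

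**Assumption 6 (Regularity).** $\Theta$ is compact, and $h$ is measurable, continuous in $\theta$, and has an integrable envelope.

**Assumption 7 (Identification).** $\theta_0$ is the unique minimizer of $L$ on $\Theta$.

**Assumption 8 (Regularity).** $\theta_0$ is interior, $\nabla^2h$ is continuous with an integrable envelope, $A_0$ is positive definite, and $B_0$ is finite.

**Assumption 9 (Approximation).**

- (a) The error $r(a,x)=E[R(\theta_0)\mid A=a,X=x]$ has $L^2$ norm at most $c_d$ and supremum norm at most $l_dc_d$.
- (b) $\sup_xE[\epsilon^21\{|\epsilon|>M\}\mid X=x]\to0$ as $M\to\infty$.
- (c) $\inf_xE[\epsilon^2\mid X=x]\gtrsim1$.
- (d) $\xi<\infty$, $(\xi^2\log d/n)^{1/2}(1+\sqrt d\,l_dc_d)\to0$, and $l_dc_d\to0$.
- (e) $\sqrt{n/d}\;l_dc_d\to0$.

**Assumption 10 (Homoscedasticity).** $E[\epsilon^2\mid X,A,S=k]=\sigma_k^2$ and $E[\epsilon^2\mid X,A]=\sigma^2$.

In 9(a), $r$ is the least squares approximation error, as in Belloni et al. (2015). Remark 1 treats an alternative reading. The next two assumptions are our additions.

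**Assumption 11 (Bounded weights).** The $\tilde v_k$ are bounded and do not depend on $n$. Also, $0\le\hat e_k\le1$, and $\hat p_k$ belongs to the logit model with coefficients in a fixed bounded set.

Membership probabilities are then bounded away from zero on bounded sets of $\gamma$, and their $\gamma$-derivatives are bounded. It follows that $\xi$ has the same order as the quantity $\xi_d=\sup_{a,x}\|((a-e_k)p_kv_k)_k\|$ used by SRPP.

**Assumption 12 (Uniformity in $d$).**

- (a) $\Theta$ lies in $\mathcal B=\{\|\beta\|\le C,\|\gamma\|\le C\}$ for a fixed $C$, and contains a ball of fixed radius about $\theta_0$.
- (b) $\lambda_{\min}(A_0)\gtrsim1$, and $\inf\{L(\theta)-L(\theta_0):\theta\in\Theta,\|\theta-\theta_0\|\ge\eta\}\gtrsim1$ for each $\eta>0$.
- (c) $\|E[vv^\top]\|\lesssim1$ and $\sup_x|v_k(x)^\top\beta_{0k}|\lesssim1$.
- (d) $\sqrt n\,\xi a_nb_n\to0$.

For fixed $d$, Assumption 12 follows from Assumptions 5–9, by compactness and because $\xi<\infty$ and $\sqrt n\,a_n^2\to0$.

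### 3.2 Results

Assumptions 1–9, 11 and 12 are in force. Assumption 10 is not needed.

**Lemma 1.** *Let $J_n=\hat L_n-L$. For any nonrandom sequence $\theta\in\mathcal B$ with $\sup_{x,k}|v_k(x)^\top\beta_k|\lesssim1$, and any nonrandom sequence of unit vectors $s$,*
$$\|\nabla J_n(\theta)\|=O_p(b_n),\qquad \|\nabla^2J_n(\theta)s\|=O_p(\xi a_n),\qquad \|\nabla^2J_n(\theta)\|=o_p(1).$$
*The derivatives of $\hat L_n$ and $L$ of orders one to three are $O_p(1)$, uniformly on $\mathcal B$.*

Let $\rho=2A_0^{-1}\dot g$, $\delta_0=\hat m-m$ and $\delta_k=\hat e_k-e_k$. With $R$, $\phi_k$ and $\nabla\phi_k$ evaluated at $\theta_0$, define
$$q_k=\rho^\top\nabla\phi_k,\qquad \omega=\sum_k(A-e_k)q_k,\qquad \kappa=\sum_k\delta_k\phi_k-\delta_0,\qquad \lambda=\sum_k\delta_kq_k,$$
$$D_n=P_n\sum_k(e-e_k)(q_k\kappa+\phi_k\lambda),$$
where the sums run over $k=1,\dots,K$.

**Theorem 1 (Asymptotic Normality).** *We have*
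$$\hat\tau(x)-g(\theta_0)=P_n[R\omega]+D_n+O_p(\|\dot g\|\,\xi a_nb_n), \tag{3}$$
*where $R\omega$ has mean zero and variance $V$. For fixed $d$,*
$$\sqrt n\{\hat\tau(x)-g(\theta_0)-D_n\}\overset d\to N(0,V).$$
*For growing $d$, if $V\gtrsim\|\dot g\|^2>0$, then $\sqrt{n/V}\{\hat\tau(x)-g(\theta_0)-D_n\}\overset d\to N(0,1)$.*

**Corollary 1.** *If $d$ grows, suppose that $V\gtrsim d+\|\dot g\|^2$. Then $\Delta(x)$ may replace $g(\theta_0)$ in these limits. Consequently:*

*(a) if $e_1=\dots=e_K$, then (2) holds;*

*(b) if $m$ and the $e_k$ are known, then (2) holds if and only if $\Delta(x)=\tau(x)$.*

The two biases are thus $\Delta(x)-\tau(x)$, due to confounding by study, and $D_n$, due to estimating the nuisance functions. Every term in each contains a factor $e_k-e$.

**Remark 1.** One could instead read 9(a) as a bound on $\sum_k(a-e_k)\{p_k\tau_k-\phi_k(\cdot,\theta_0)\}$, which assumes that the loss targets the causal effects. The proof of Corollary 1 then gives $\tau(x)$ in place of $\Delta(x)$. So (2) holds with known nuisance functions or a common propensity score. Examples 2 and 3 refute (2) under either reading.

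**Remark 2.** For fixed $d$ and known nuisance functions, the limit in Theorem 1 and Corollary 1(b) hold without Assumption 11. This case is classical, and we include the argument in the Appendix.

## 4. Counterexamples

Let $N$ be standard normal and independent of $(X,A,S)$. In the first two examples, $K=2$, $X$ is uniform on $\{-1,1\}$, and
$$e_1=\tfrac34,\quad e_2=\tfrac14,\quad v_1=v_2=1,\quad p_1(x;\gamma)=\{1+\exp(-\gamma x)\}^{-1},\quad\Theta=[-2,2]^3.$$
Write $\gamma^*$ for the true coefficient. Both examples have $\Delta=1$, so
$$E[Y-m\mid A,X]=A-e=\sum_k(A-e_k)p_k.$$
Hence $\theta_0=(1,1,\gamma^*)$ minimizes $L$, and $r=0$.

The functions $a-\frac34$ and $a-\frac14$ are linearly independent, so the fitted regression function determines the four values $\phi_k(\pm1)$. These give $\beta_k=\phi_k(1)+\phi_k(-1)$ and, when $\beta_1\ne0$, $\gamma=\log\{\phi_1(1)/\phi_1(-1)\}$. Thus $\theta_0$ is unique. This inverse is smooth near $\theta_0$, so the coordinates of $z=-\nabla R(\theta_0)$ are linearly independent, and $A_0=2E[zz^\top]$ is positive definite.

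The envelope and moment conditions hold because $Y-N$ is bounded. Together with the value of $\epsilon$ given in each example, this verifies Assumptions 1–12.

**Example 1 (Confounding by study).** Take $\gamma^*=0$ and known nuisance functions. Let $Y(0)=Y(1)$ equal $1+N$ in study 1 and $-1+N$ in study 2. Then $\tau_1=\tau_2=0$, $\epsilon=Y$, and $E[\epsilon^2\mid X,A,S]=2$.

The mean outcome is $\frac12$ among treated individuals and $-\frac12$ among controls, so $\Delta=1$. Theorem 1 gives
$$\hat\tau(x)\overset p\to1\ne0=\tau(x).$$
This is the phenomenon described by Simpson (1951).

The inconsistency persists if one regresses $Y-\hat m$ on $(A-\hat e_k)\hat p_k$, $k=1,2$, using any fits that satisfy Assumption 5. By Cauchy–Schwarz, the two normal equations converge to their population versions. Hence $\hat\beta\overset p\to(1,1)$ and $\sum_k\hat p_k(x)\hat\beta_k\overset p\to1$.

**Example 2 (First-order nuisance bias).** Take $\gamma^*=\log3$ and $Y(a)=a+N$. Then $\epsilon=N$, $\tau=\Delta=1$, and $\theta_0$ is the true parameter. Let $\hat e_k=e_k$, $\hat p_k=p_k$ and $\hat m=m+n^{-1/3}$, so that $a_n=n^{-1/3}$.

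Here $p_1=\frac12+X/4$ and $e=\frac12+X/8$. The function $\omega=\dot g^\top E[zz^\top]^{-1}z$ is invariant under linear reparametrization. In the coordinates $((\beta_1+\beta_2)/2,(\beta_1-\beta_2)/2,\gamma)$,
$$z=\Big(A-e,\ \tfrac12(A-e)X-\tfrac3{16},\ -\tfrac3{32}X\Big),\qquad \dot g=(1,\ x/2,\ 0).$$
The coordinates of $z$ are orthogonal, with $Ez_1^2=15/64$ and $Ez_2^2=3/32$. Therefore $\omega=\frac{64}{15}z_1+\frac{16}3xz_2$, whether or not $\gamma$ is estimated.

It follows that $\sum_k(e-e_k)q_k=E[\omega\mid X]=-x$. Since $\kappa=-n^{-1/3}$ and $\lambda=0$, we have $D_n=xn^{-1/3}$. Theorem 1 gives
$$n^{1/3}\{\hat\tau(x)-\tau(x)\}\overset p\to x=\pm1,$$
which contradicts (2).

This example also refutes Lemma 1 of SRPP, which asserts that $\hat L_n-P_nh=O_p(a_n^2)$. At $\theta=(1,0,\gamma^*)$ we have $E[R]=3/32$, so $\hat L_n-P_nh=-2n^{-1/3}P_nR+n^{-2/3}$ has exact order $a_n$.

**Example 3 (Growing basis).** Take $K=1$, $X$ uniform on $[0,1]$, $e_1=\frac12$ and $Y(a)=N$. Let $v$ be $\sqrt d$ times the vector of indicators of $d$ equal cells, where $d\to\infty$ and $d\log d/n\to0$. Let $\Theta$ be the unit ball. Then $L=1+\|\beta\|^2/4$, $r=0$, $\xi=\sqrt d$ and $V=4d$.

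Let $I$ be the cell containing $x$. Set $\hat m=\alpha1_I$ and $\hat e_1=\frac12+\alpha1_I$ with $0<\alpha\le\frac12$. Both errors have $L^2$ norm $a_n=\alpha/\sqrt d$.

By Chernoff's bound, every cell contains at least $n/(2d)$ observations with probability at least $1-d\exp\{-n/(8d)\}\to1$. The unconstrained estimate of $\tau$ on a cell is $\sum(A-\hat e_1)(N-\hat m)/\sum(A-\hat e_1)^2$, with sums over that cell. Outside $I$, it then has conditional mean zero and variance at most $8d/n$. On $I$, it equals
$$\frac{\alpha^2}{1/4+\alpha^2}+O_p(\sqrt{d/n}). \tag{4}$$
The unconstrained coefficient vector therefore has squared norm $O_p(d/n+1/d)$. So the constraint is inactive with probability tending to one, and (4) describes $\hat\tau(x)$.

With $\alpha=\frac14$ and $d=\lceil n^{2/3}\rceil$, Assumptions 1–11 and 12(a)–(c) hold, yet $\hat\tau(x)\overset p\to\frac15\ne0=\tau(x)$. More generally, (4) gives $\sqrt{n/V}\,\hat\tau(x)\ge\sqrt n\,\xi a_n^2-O_p(1)$. Thus the rate in 12(d) has the correct order when $a_n\gtrsim\sqrt{d/n}$.

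## 5. Discussion

The variance in (2) is correct, but the centering generally is not. Examples 1 and 2 show that neither bias can be omitted. Example 3 shows that a growing basis requires more than Assumption 5.

Our positive results fall short of the scope claimed by SRPP in some ways that these examples do not force. Outside Remark 2, we use a bounded membership basis of fixed dimension. For growing $d$, we use the uniformity conditions 12(a)–(c) and a lower bound on $V$. We also use $\xi a_n\sqrt d\to0$, which is the binding part of 12(d) when $a_n<\sqrt{d/n}$, and we do not claim it is necessary. With all nuisance functions and membership probabilities known, Belloni et al. (2015) allow faster growth of $d$. Finally, we do not derive the limit law when $\gamma$ is fitted separately to the study labels. The variance $V$ contains no term for that fit.

## Appendix

**Proof (Proposition 1).** Assumptions 1 and 2 give $E[Y\mid A=a,X,S=k]=\mu_k^{(a)}$. By Bayes' rule,
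$$\mathrm{pr}(S=k\mid A=a,X)-p_k=\frac{p_k(e_k-e)(a-e)}{e(1-e)}.$$
Multiplying by $\mu_k^{(a)}$ and summing over $k$ gives the first identity. The second follows from the definition of $\epsilon$. $\square$

**Proof (Lemma 1).**

*Preliminaries.* The $\beta$-block of $A_0$ has trace at most $2\xi^2$, so $1\le d\lesssim\xi^2$. With $a_n\ge n^{-1/2}$ and 12(d), this yields
$$b_n\lesssim\xi a_n,\qquad \xi^2d/n\le d\,\xi^2a_n^2\to0. \tag{5}$$

Let $U=(A-\hat e_k)\hat p_k-(A-e_k)p_k$. Given $X$, $S=k$ and the fits, $U$ has mean $-\delta_k\hat p_k$. Hence $EU^2\ge E[p_k\hat p_k^2\delta_k^2]\gtrsim E\delta_k^2$. Put $T=1+|Y-m|$ and $\delta=(\delta_0,\dots,\delta_K)$. Each observation is independent of its fits, so Assumptions 4 and 5 give
$$E[T^2\mid X]\lesssim1,\qquad E[T^2\|\delta\|^2]\lesssim a_n^2. \tag{6}$$

*The mean-square inequality.* Let $w=(1,v^\top)^\top$. Then $\|w\|\lesssim\xi$, $\|E[ww^\top]\|\lesssim1$ and $E\|w\|^2\lesssim d$. In the Frobenius norm,
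$$E\|P_nww^\top-Eww^\top\|_{\mathrm F}^2\le E\|w\|^4/n\lesssim\xi^2d/n\to0.$$
Thus $\|P_nww^\top\|\lesssim1$ on an event $\Omega_n$ whose probability tends to one. On $\Omega_n$, Cauchy–Schwarz gives $\|P_n[wf]\|^2\lesssim P_nf^2$ for every scalar $f$.

Let $F$ be a scalar function of one observation, and let $\hat F$ be its cross-fitted version. Splitting $\hat F=F+(\hat F-F)$, we obtain
$$E\big[1_{\Omega_n}\|P_n[w\hat F]-E[wF]\|^2\big]\lesssim \frac{E[\|w\|^2F^2]}n+E\,P_n(\hat F-F)^2. \tag{7}$$

*Gradient.* Each $\beta_k$-block and each $\gamma$-coordinate of $\nabla h(\theta)$ is a subvector of $wF$. Here $F=-2RG$, with, respectively,
$$G=(A-e_k)p_k(X;\gamma)\qquad\text{or}\qquad G=\sum_k(A-e_k)\,\partial_{\gamma^{(j)}}p_k(X;\gamma)\,v_k^\top\beta_k,$$
where $\gamma^{(j)}$ is the coordinate in question. There is a fixed number of such blocks.

Since $v_k^\top\beta_k$ is bounded, we have $|R|\lesssim T$, $|G|+|\hat G|\lesssim1$ and $|\hat R-R|+|\hat G-G|\lesssim\|\delta\|$. Using $\hat R\hat G-RG=(\hat R-R)\hat G+R(\hat G-G)$, we get
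$$|F|\lesssim T,\qquad|\hat F-F|\lesssim T\|\delta\|.$$
By (6), the right side of (7) is $O(d/n+a_n^2)$. This proves the first bound.

*Hessian.* The blocks of $\nabla^2h(\theta)s$ are subvectors of $w\,\partial_sF$. Put $M=1+\sum_k|v_k^\top s_k|$, where $s_k$ is the $\beta_k$-block of $s$. Then $M\lesssim\xi$ and $EM^2\lesssim1$.

The derivatives $\partial_sR$ and $\partial_sG$, with or without hats, are $O(M)$. Adding hats changes them by $O(M\|\delta\|)$. The product rule gives
$$|\partial_sF|\lesssim TM,\qquad|\partial_s\hat F-\partial_sF|\lesssim TM\|\delta\|.$$
Now (6) and (7) give $E[1_{\Omega_n}\|\nabla^2J_n(\theta)s\|^2]\lesssim\xi^2a_n^2$, with a constant independent of $s$. This proves the second bound. Summing over an orthonormal basis gives $O(d\xi^2a_n^2)=o(1)$, which proves the third.

*Uniform bounds.* On $\mathcal B$, the function $\phi_k$ and its derivatives of order at most three in unit directions are sums of boundedly many terms. Each term is a bounded function times $v_k^\top c$, for a vector with $\|c\|\lesssim1$. Their empirical $L^2$ norms are therefore uniformly bounded on $\Omega_n$. Also $P_n(Y-\hat m)^2=O_p(1)$. The product rule and Cauchy–Schwarz now bound the derivatives of $P_n\hat R^2$. The same argument with population norms applies to $L$. $\square$

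**Proof (Theorem 1).**

*Consistency.* For fixed $\gamma$, $J_n$ is quadratic in $\beta$, and $J_n(0,\gamma)=J_n(0,0)$. Lemma 1 at $(0,\gamma)$ therefore gives
$$\sup_{\|\beta\|\le C}|J_n(\beta,\gamma)-J_n(0,0)|=o_p(1).$$
The function $J_n$ has an $O_p(1)$ Lipschitz constant, and $\gamma$ ranges over a ball of fixed dimension. A finite net thus makes the bound uniform in $\gamma$. Hence
$$L(\hat\theta)-L(\theta_0)\le J_n(\theta_0)-J_n(\hat\theta)=o_p(1).$$
By 12(b), $t=\hat\theta-\theta_0=o_p(1)$.

*Taylor expansion.* With probability tending to one, $\hat\theta$ is interior, so
$$0=\nabla\hat L_n(\hat\theta)=\nabla\hat L_n(\theta_0)+A_0t+\nabla^2J_n(\theta_0)t+O_p(\|t\|^2). \tag{8}$$
By Lemma 1 and $\nabla L(\theta_0)=0$, the first term on the right is $O_p(b_n)$ and the last two are $o_p(\|t\|)$. Thus $\|t\|=O_p(b_n)$.

We have $\|\rho\|\lesssim\|\dot g\|$. Also $\|\nabla^2g\|\lesssim\|v(x)\|\lesssim\|\dot g\|$ on $\mathcal B$, because $p_k(x;\gamma_0)\gtrsim1$. So $g(\hat\theta)-g(\theta_0)=\dot g^\top t+O_p(\|\dot g\|b_n^2)$.

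Multiply (8) by $\rho^\top/2$, apply Lemma 1 in the direction of $\rho$, and use (5). This gives
$$g(\hat\theta)-g(\theta_0)=-\tfrac12\rho^\top\nabla\hat L_n(\theta_0)+O_p(\|\dot g\|\,\xi a_nb_n).$$

*The product.* At $\theta_0$, we have $\hat R=R+\kappa$ and $-\rho^\top\nabla\hat R=\omega-\lambda$. Therefore
$$-\tfrac12\rho^\top\nabla\hat L_n(\theta_0)=P_n[(R+\kappa)(\omega-\lambda)]=P_n[R\omega]+P_n[\omega\kappa-R\lambda]-P_n[\kappa\lambda].$$
Put $Q=\sum_k|q_k|$, a function of $X$. By 12(c),
$$Q\lesssim\xi\|\dot g\|,\qquad EQ^2\lesssim\|\dot g\|^2,\qquad|\omega|\le Q,\qquad|\lambda|\le Q\|\delta\|,\qquad|\kappa|\lesssim\|\delta\|.$$
By (6), $P_n[\kappa\lambda]=O_p(\|\dot g\|\xi a_n^2)$.

For the middle term, note that
$$E[\omega\mid X]=\sum_k(e-e_k)q_k,\qquad E[R\mid X]=-\sum_k(e-e_k)\phi_k.$$
The summand of $D_n$ is thus the conditional mean of $\omega\kappa-R\lambda$ given $X$ and the fits. After subtracting it, the terms within one fold are independent and centered given the other folds. By (6), their second moments are $O(\|\dot g\|^2\xi^2a_n^2)$. Applying Chebyshev's inequality to each fold gives
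$$P_n[\omega\kappa-R\lambda]=D_n+O_p(\|\dot g\|\xi a_n/\sqrt n).$$
Since $n^{-1/2}\le a_n\le b_n$, this proves (3).

*Normality.* The variable $R\omega=-\dot g^\top A_0^{-1}\psi$ has mean zero and variance $V$. By 12(d), the remainder in (3) is negligible under the stated normalizations. For fixed $d$, the central limit theorem finishes the proof.

For growing $d$, $R-\epsilon$ is uniformly bounded by (1), Assumption 4 and 12(c). Hence 9(b) holds for $R$, uniformly in $n$. Since $V\gtrsim\|\dot g\|^2$, there is a constant $c>0$ such that, for each $\eta>0$,
$$\frac1VE\big[R^2\omega^21\{|R\omega|>\eta\sqrt{nV}\}\big]\le\frac{EQ^2}V\,\sup_{x'}E\big[R^21\{|R|>c\eta\sqrt n/\xi\}\mid X=x'\big].$$
The right side tends to zero, because $\sqrt n/\xi\to\infty$ by (5). This is Lindeberg's condition. $\square$

**Proof (Corollary 1).** By definition, $r(1,x)-r(0,x)=\Delta(x)-g(\theta_0)$. Hence $|\Delta(x)-g(\theta_0)|\le2l_dc_d$. For fixed $d$, the left side does not depend on $n$, so it is zero by 9(d). For growing $d$, it is $o(\sqrt{V/n})$ by 9(e) and $V\gtrsim d$.

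In (a), $D_n=0$, and $\Delta=\tau$ by Proposition 1. In (b), $D_n=0$, and $\Delta(x)-\tau(x)$ is a constant while $V/n\lesssim\xi^2/n\to0$. So (2) holds exactly when that constant is zero. $\square$

**Proof (Remark 2).** We use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). It states that, for i.i.d. data, if $f$ is continuous in $\theta$ on a compact set and has an integrable envelope, then $Ef$ is continuous and $\sup_\theta\|P_nf-Ef\|\overset p\to0$.

Applied to $h$, together with Assumption 7, it gives $\hat\theta\overset p\to\theta_0$. Applied to $\nabla^2h$ on a closed ball about $\theta_0$, it replaces (8) by
$$0=P_n\psi+\{A_0+o_p(1)\}(\hat\theta-\theta_0).$$
Assumption 8 permits differentiation under the expectation, so $E\psi=\nabla L(\theta_0)=0$. The central limit theorem and the delta method give the limit in Theorem 1, with $D_n=0$. The proof of Corollary 1(b) for fixed $d$ does not use Assumption 11. $\square$
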